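# Dimension-free optimization of noisy functions with unknown partitioning

Claude

*Autonomous unpublished manuscript*

Optimistic algorithms such as POO maximize a noisy function without knowing its smoothness. They must still be given a hierarchical partitioning of the domain, and a poor choice makes them exponentially slow in the dimension. We give one parameter-free, polynomial-time algorithm, IPO or *implicitly parallel optimization*, that needs no partitioning. Up to logarithmic factors, it matches the simple regret bound $n^{-1/(2+d)}$ of POO run on the *best k-d tree for the function*, and the overhead *does not depend on the dimension*. If smoothness may fail on a fixed fraction of each optimal cell, the overhead is $e^{O(\sqrt{\ln n})}$, and we prove a *matching lower bound*. The same algorithm competes with all balanced partitionings into convex cells, with $2d$ in place of $d$ and an overhead polynomial in the dimension.

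## 1 Problem definition

Let $\mathcal X=[0,1]^p$, with Lebesgue measure $\mu$, and let $f:\mathcal X\to[0,1]$ be measurable. In round $t$, an algorithm chooses $x_t$ and observes a reward $r_t\in[0,1]$ whose mean, given $x_t$ and the past, is $f(x_t)$. After $n\ge2$ rounds it returns a point $x(n)$. We write

$$f^\star\triangleq\sup f,\qquad \Delta\triangleq f^\star-f,\qquad \mathcal X_\varepsilon\triangleq\{x:\Delta(x)\le\varepsilon\},$$

and measure performance by the *simple regret* $R_n\triangleq\Delta(x(n))$.

Grill, Valko and Munos [1] described the difficulty of this problem by a *near-optimality dimension* $d$ that depends only on $f$ and on a hierarchical partitioning of $\mathcal X$. Their algorithm POO has regret $\widetilde O(n^{-1/(2+d)})$ without knowing the smoothness of $f$. The partitioning thus carries all the remaining prior knowledge. They also noted that functions that are hard for the standard partitioning can have $d=0$ for a handcrafted one.

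The difference can be very large. If $\Delta(x)=|x_1-x_1^\star|$, then $d=p-1$ for the standard partitioning, while $d=0$ for one that cuts only the first coordinate. To choose well, the user must know which variables matter, how much, and at which scale. In hyper-parameter tuning, this is rarely known.

POO handles unknown smoothness by running about $\ln n$ candidates in parallel. This is not possible for partitionings, since the first $h$ cuts along one branch can already be chosen in $p^h$ ways. We ask whether one can nevertheless compete with all of them, and at what price. Our answers are as follows, with $d$ taken for the best partitioning in the class.

| Class of partitionings | Smoothness holds on | Regret of IPO | Dependence on $p$ |
|---|---|---|---|
| k-d trees | all of each optimal cell | $\widetilde O(n^{-1/(2+d)})$ | none |
| dyadic k-d trees | a third of each optimal cell | $n^{-1/(2+d)}e^{O(\sqrt{\ln n})}$ | none |
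| convex cells | all of each optimal cell | $\widetilde O(n^{-1/(2+2d)})$ | polynomial |

The first line holds under the assumptions of [1]. The second line cannot be improved in general, even if smoothness fails on only one percent of each cell. With a known partitioning, the same failures cost only logarithmic factors. Thus adaptation in simple regret can cost more than every power of $\ln n$, and in this setting we determine the cost up to the constant in the exponent.

## 2 Background and assumptions

### 2.1 Hierarchical optimistic optimization

A hierarchical partitioning is a tree of *cells* with root $\mathcal X$, in which each cell is split into $K\ge2$ children. Let $\mathcal P_h^\star$ be the cell of depth $h$ that contains a given maximizer, and let $\mathcal N_h(\varepsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\varepsilon$. The conditions of [1] are, for some $\nu>0$ and $\rho\in(0,1)$,

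$$\mathcal P_h^\star\subset\mathcal X_{\nu\rho^h}\quad\text{and}\quad \mathcal N_h(2\nu\rho^h)\le C\rho^{-dh}\qquad\text{for all }h\ge0.\tag{1}$$

We let $d\ge0$ be any exponent for which such a bound holds. The first condition is one-sided and concerns a single branch of the tree. Elsewhere, $f$ may be arbitrarily irregular.

Given the partitioning, POO, GPO [2] and StroquOOL [3] attain $\widetilde O(n^{-1/(2+d)})$. The exponent is optimal in general, even with known smoothness [4, 5].

### 2.2 Assumptions made in prior work

*Learning the partitioning.* The closest result is Bull's ATB [4], which adaptively combines trees on the coordinate axes. It requires small oscillation of $f$ on all boxes of a cover of the near-optimal set, a grid structure for that cover, and a known lower bound on a positive *quality*. None of these follows from (1), and the guarantee depends on $p$. Sunkara and Tripathy [6] learn a rotated partitioning for noiseless multi-index functions, with a rate exponent that depends on $p$. Random embeddings [7, 8] and hashing [9] reduce the dependence on $p$ when the entire function has a low effective dimension, for which a bound is known.

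*Random walks.* Annealing optimizes approximately concave functions in polynomial time [10]. Guarantees for tempering on multimodal functions assume that every mode mixes well [11, 12]. Zhang, Liang and Charikar [13] bound a hitting time rather than a mixing time, under an isoperimetric condition outside the target. Mixing on only part of the state space is used in [14] and, for unions of subcubes, in [15]. Under (1), a walk may meet arbitrary traps, so global mixing is not available.

*Evolutionary algorithms.* The term *implicit parallelism* goes back to Holland's thesis that a genetic algorithm tests many subcubes at once [16]. Bounds independent of the number of irrelevant bits are known for specific unimodal functions [17].

### 2.3 Our assumption

We call a partitioning *balanced* if the children of each cell have equal volumes. Some such restriction is necessary, since no algorithm can compete with a partitioning that has $\{x^\star\}$ as a cell. A balanced partitioning is

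- *convex* if its cells are convex;
- a *k-d tree* if each cell is a box split by a regular axis-parallel grid, whose shape may differ from cell to cell;
- *dyadic* if it is a k-d tree with $K=2$.

**Assumption 1.** There are a balanced partitioning, nested cells $\mathcal P_h^\star$ of depth $h$, and constants $\nu>0$, $\rho\in(0,1)$, $C\ge1$, $d\ge0$, $\eta\in[0,2/3]$, such that for all $h\ge0$,

$$\mu(\mathcal P_h^\star\setminus\mathcal X_{\nu\rho^h})\le\eta K^{-h}\quad\text{and}\quad\mu(\mathcal X_{2\nu\rho^h})\le C\rho^{-dh}K^{-h}.$$

For a balanced partitioning, (1) implies Assumption 1 with the same constants and $\eta=0$. We use volumes, as in [5], because they do not refer to the unknown tree. A positive $\eta$ allows arbitrarily bad values on part of each optimal cell, for instance where a simulation fails. By Markov's inequality, it also covers smoothness that holds only on average over the cell.

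The algorithm knows neither the partitioning nor any of the constants. The analysis uses only the following finite object.

**Definition 1.** Let $H\ge1$ be an integer, $N\ge1$, and $\varepsilon,\tau\in(0,1]$. An *$(H,N,\varepsilon,\tau,\eta)$-branch* consists of sets $\mathcal X=B_0\supset\dots\supset B_H$ with $\mu(B_h)=2^{-h}$, and numbers $\omega_h\ge\omega_H=\varepsilon$, such that

1. $\mu(B_h\setminus\mathcal X_{\omega_h})\le\eta2^{-h}$ for $h\le H$;
2. $\mu(\mathcal X_{(1+\tau)\omega_h})\le N2^{-h}$ for $h<H$.

It is a *box branch* if each $B_h$ is a box with at most $H$ sides different from $[0,1]$. It is *dyadic* if each $B_{h+1}$ is obtained by cutting one side of $B_h$ at its midpoint. It is *convex* if each $B_h$ is convex.

Here $N$ plays the role of the number of near-optimal cells. Uniform sampling needs about $2^H$ draws to reach $B_H$.

## 3 The IPO algorithm

### 3.1 Description of IPO

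IPO builds no tree. It runs short random walks from uniform starting points. The walks are biased by *penalties*, one for each range of function values. The penalties start optimistically low, and each grows in proportion to the time spent in its range. This is a variant of the Wang–Landau rule [18].

Let $\ell\triangleq\lceil\log_2n\rceil$. There is one *instance* for each of the $\ell^3$ triples $(L,\theta,\gamma)$ with $L,1/\theta,1/\gamma\in\{2,4,\dots,2^\ell\}$. It sets

$$J\triangleq\frac{2\ell}\theta,\qquad U\triangleq5J(L+\ell),\qquad M\triangleq\left\lfloor\frac{n\gamma^2}{256\,\ell^6U}\right\rfloor,\qquad T\triangleq128M,$$

and is skipped if $M=0$.

To compute an *estimate* $Y$ at $x$, we evaluate $f$ there $\ell/\gamma^2$ times, replace each reward $r_t$ by a Bernoulli$(r_t)$ draw, and average. Given a *target* $\zeta\in[0,1]$, the *label* of the estimate is

$$\min\{j\ge0:\ \zeta-Y\le\gamma(1+\theta)^j\}\in\{0,\dots,J-1\}.$$

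The proposal kernel $P$ uses each of three moves with probability $1/3$.

- **Shift.** Independently for each coordinate, with probability $1/(2L)$, draw $k$ uniformly from $\{0,\dots,L-1\}$ and add a uniform element of $[-2^{-k-1},2^{-k-1}]$, modulo 1.
- **Digit.** In each coordinate, redraw each of the first $L$ binary digits independently with probability $L^{-1/2}$, and redraw all later digits.
- **Stretch.** Draw $y$ uniformly from a list called the *pool*, and $\lambda$ uniformly from $[0,1/p]$. Propose $y+(1+\lambda)(x-y)$ with probability $1/2$, and $y+(x-y)/(1+\lambda)$ with probability $(1+\lambda)^{-p}/2$. Otherwise, or if the point is outside $\mathcal X$, propose $x$.

The first two are standard mutations and are symmetric. The third adapts the move of Goodman and Weare [19], and its factor $(1+\lambda)^{-p}$ cancels the Jacobian. Hence, for a fixed pool, $P$ is reversible with respect to $\mu$.

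> **Walk$(\zeta)$**
>
> Set $v_j\leftarrow2^{-L}/(64J)$ for every label $j$, and pool $\leftarrow\{0,e_1,\dots,e_p\}$. Stop with *success* as soon as any estimate has label 0.
>
> Repeat the following *excursion* $M$ times, then stop with *failure*.
>
> 1. Draw $x\sim\mu$ and a label $j$ at $x$. The first state is $(x,j)$.
> 2. Until the excursion ends or has $T$ states, toss a fair coin.
>    - On heads, end the excursion with probability $v_j$. Otherwise repeat the current state.
>    - On tails, draw $x'\sim P(x,\cdot)$ and a fresh label $j'$ at $x'$. Move to $(x',j')$ with probability $\min(1,v_j/v_{j'})$. Otherwise repeat the current state.
> 3. For every $j$, set $v_j\leftarrow v_j(1+T_j/T)$, where $T_j$ counts the states of this excursion with label $j$. Stop with *failure* if some $v_j>1/2$.
> 4. For each state of the excursion, add its point to the pool independently with probability $M^{-1/2}$.

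> **Algorithm 1: IPO**
>
> For each instance, start from the interval $[0,1]$ and repeat $\ell$ times: call Walk $2\ell$ times with the midpoint as target, then keep the upper half of the interval if some call succeeds and the lower half otherwise.
>
> **Output** the point whose estimate has the largest value of $Y-\gamma$ over all instances.

The label is kept as part of the state, as in pseudo-marginal methods [20]. IPO uses at most $n$ evaluations (Appendix B.1), and its running time is polynomial in $n$ and $p$.

### 3.2 Upper bound on IPO's simple regret

Below, $c\ge1$ denotes a universal constant that may change from line to line.

**Theorem 1.** *Under Assumption 1, let*

$$D\triangleq\frac{\ln K}{\ln(1/\rho)},\quad\bar\nu\triangleq\max(\nu,1),\quad\bar C\triangleq KC\bar\nu^d,\quad\Lambda_n\triangleq(1+D)\log_2(2K\bar\nu n).$$

*For every $p$ and every $n\ge2$, IPO satisfies the following bounds.*

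*(a) If the partitioning is a k-d tree and $\eta=0$, then*
$$\mathbb E[R_n]\le2\left(c\,\bar C\Lambda_n^{14}/n\right)^{1/(2+d)}.$$

*(b) If the partitioning is dyadic and $\eta\le2/3$, then*
$$\mathbb E[R_n]\le2\left(c\,\bar C\Lambda_n^{14}e^{8\sqrt{\Lambda_n}}/n\right)^{1/(2+d)}.$$

*(c) If the partitioning is convex and $\eta=0$, then*
$$\mathbb E[R_n]\le2\left(c\,\bar C^2(p\Lambda_n)^{30}/n\right)^{1/(2+2d)}.$$

These bounds hold simultaneously for all admissible partitionings, and therefore for the best one. In (a) and (b), every quantity describes the fit of that partitioning to $f$, and $p$ does not appear.

We deduce Theorem 1 in Appendix D from the next result, which allows arbitrary cut points and arbitrary moduli of smoothness.

**Theorem 2.** *Suppose that $f$ has an $(H,N,\varepsilon,\tau,\eta)$-branch, and let $\Lambda\triangleq H+\log_2n$. Then $\mathbb E[R_n]\le2\varepsilon$ in each of the following cases:*

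*(a) it is a box branch, $\eta=0$, and $n\ge c\,\Lambda^{14}\tau^{-4}N/\varepsilon^2$;*

*(b) it is dyadic, $\eta\le2/3$, and $n\ge c\,\Lambda^{14}e^{8\sqrt H}\tau^{-4}N/\varepsilon^2$;*

*(c) it is convex, $\eta=0$, and $n\ge c\,(p\Lambda)^{30}\tau^{-7}N^2/\varepsilon^2$.*

The proof is sketched in Appendix A and given in Appendices B and C. We have not optimized the powers of $\Lambda$ and $p$.

### 3.3 Lower bound on the simple regret

The factor $e^{8\sqrt{\Lambda_n}}$ is not needed when $\eta=0$. It is not needed when the partitioning is known either (Remark 1 in Appendix B.4). When neither holds, a factor of this form is unavoidable.

**Theorem 3.** *Fix $\eta\in(0,2/3]$, $d>0$, $\nu=1/2$, $K=2$, and $\rho$ such that $D>d+2$. There are constants $C,c_1,c_2,c_3>0$, depending only on $(\eta,d,\rho)$, with the following property. Let $\mathcal F_p$ be the set of functions that satisfy Assumption 1 with these parameters for some dyadic partitioning. For Bernoulli rewards, all large $n$, and all $p\ge c_3\ln n$,*

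$$n^{-1/(2+d)}e^{c_1\sqrt{\ln n}}\ \le\ \inf_{\rm algorithms}\ \sup_{f\in\mathcal F_p}\mathbb E[R_n]\ \le\ n^{-1/(2+d)}e^{c_2\sqrt{\ln n}}.$$

The lower bound, proved in Appendix E, applies even to algorithms that know all the numerical parameters.

## 4 Examples

**The two hard functions of [1].** We rescale values to $[0,1]$ where needed. The first function is $1-|x|-y^2$. A tree that halves $x$ twice as often as $y$ has $d=0$, so IPO has regret $\widetilde O(n^{-1/2})$. The bound is unchanged if we add any number of irrelevant coordinates in unknown positions.

The second function oscillates between two envelopes. With $y=|x-1/2|$, it has $\Delta=y^2$ when the fractional part of $\log_2y$ is at most $1/2$, and $\Delta=\sqrt y$ otherwise. For the standard partitioning, (1) forces $\rho\ge2^{-1/2}$ and $d\ge3/2$, which gives the bound $n^{-2/7}$.

However, $\Delta=y^2$ on a fraction $\sqrt2-1>1/3$ of each cell $[1/2,1/2+2^{-h}]$, and $\Delta\ge y^2$ everywhere. So Assumption 1 holds with $\nu=1$, $\rho=1/4$, $C=2\sqrt2$, $\eta=2/3$ and $d=0$. IPO has regret at most $n^{-1/2+o(1)}$.

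**One peak among arbitrary distractors.** Let $g(x)=\max_{i\in I}|x_i-x_i^\star|^{\alpha_i}$, with $I$ and the $\alpha_i>0$ unknown, and put $D_I=\sum_{i\in I}1/\alpha_i$. Let $\varepsilon\le4^{-\max_i\alpha_i}$. Assume only that $\Delta\le g$ and that $\mu(\mathcal X_\omega)\le k\,\mu(g\le\omega)$ for all $\omega\ge\varepsilon$. The function may depend on all $p$ coordinates and have any number of local maxima.

Let $H$ be the least integer with $2^{-H}\le\mu(g\le\varepsilon)$, so that $|I|\le H\le\lceil D_I\log_2(1/\varepsilon)\rceil$. For $h<H$, take for $B_h$ the sublevel set of $g$ of volume $2^{-h}$. Obtain $B_H$ by shrinking a constrained side of $\{g\le\varepsilon\}$. Since

$$\mu(g\le(1+\tau)\omega)\le(1+\tau)^{D_I}\mu(g\le\omega),$$

this is a box branch with $\tau=1/(1+D_I)$ and $N=ek$. Hence $\mathrm{poly}(D_I,\ln n)\,k/\varepsilon^2$ evaluations suffice. This is polynomial in the effective dimension and independent of the ambient one.

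A short list of dyadic trees cannot give this bound. If $I$ is a random set of $s$ coordinates, a given cell of depth $h$ has been cut along all of them with probability at most $(h/p)^s$.

## 5 Conclusion

Under local smoothness, knowing the best k-d tree is worth only logarithmic factors, in any dimension. When smoothness may fail on a fixed fraction of each optimal cell, it is worth $e^{\Theta(\sqrt{\ln n})}$ in the range of Theorem 3. Our results are theoretical, and the logarithmic factors are too large to predict practical performance. We do not know whether $2d$ can be replaced by $d$ for convex cells, or what the exact price is when $d=0$ or $D\le d+2$.

## A Proof sketch of Theorem 2

**First step.** By bisection, it is enough that Walk$(\zeta)$ succeeds with probability at least $1/2$ whenever $\zeta\le f^\star-\varepsilon$.

**Second step.** The expected time spent at a label is at most twice its volume divided by its penalty, however slowly the walk mixes. As a result, the penalties met on $B_h$ stay of order $N2^{-h}$.

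**Third step.** Let $\phi(x)$ be the probability of reaching the end of the branch from $x$. The success probability of an excursion is at least the Dirichlet energy of $\phi$. This energy is an integral of nonnegative terms, so we may discard everything outside the branch. This is the classical argument behind Rayleigh's monotonicity law [21], and it explains why a one-sided assumption is enough.

**Fourth step.** Along the branch, $\phi$ must rise from almost 0 to 1. The shift move satisfies a Poincaré inequality on all relevant boxes at once, with a constant independent of $p$, so this rise costs energy. For $\eta>0$ we use reverse hypercontractivity instead.

## B Full proof of Theorem 2(a) and (b)

The first three steps also apply to case (c).

### B.1 First step

*Budget.* An update at most doubles a penalty, so $v_j\le1$ at all times. Since $1+T_j/T\ge2^{T_j/T}$, the excursions of a call that reach step 3 contain at most

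$$TJ\log_2(64J2^L)\le TJ(L+6+2\ell)$$

states in total. A final successful excursion adds at most $T$. Each call therefore has at most $UT$ states and estimates. Each instance uses at most $\ell\cdot2\ell\cdot UT\cdot\ell/\gamma^2\le n/\ell^3$ evaluations.

*Noise.* Given the past, the binarized rewards at $x$ are independent Bernoulli$(f(x))$ variables. By Hoeffding's inequality, an estimate errs by more than $\gamma$ with probability at most $2/n^2$. We analyze the process in which every estimate is projected onto $[f(x)-\gamma,f(x)+\gamma]$. It differs from IPO with probability at most $2/n$. Within a call, the label at $x$ then has a fixed law $(w_j(x))_j$, whatever the past.

*Instance.* Consider the instance with

$$H<L\le2H,\qquad\tau/4<\theta\le\tau/2,\qquad\tau\varepsilon/12<\gamma\le\tau\varepsilon/6.$$

It exists by the assumption on $n$, and it has $U\le120\Lambda^2/\tau$. Hence, for any $M_0\ge1$,

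$$n\ge c\,\Lambda^8\tau^{-3}\varepsilon^{-2}M_0\quad\Longrightarrow\quad M\ge M_0.\tag{2}$$

Suppose that in this instance each call with $\zeta\le f^\star-\varepsilon$ succeeds with probability at least $1/2$. With probability at least $1-\ell2^{-2\ell}\ge1-1/n$, the upper end of the bisection interval never falls below $f^\star-\varepsilon$. The final interval has length $2^{-\ell}\le\gamma$, so some estimate has $Y\ge f^\star-\varepsilon-2\gamma$. This also holds if the lower end is still 0, because $Y\ge0$.

In every instance, $Y-\gamma$ is a lower bound on the true value. So $R_n\le\varepsilon+3\gamma$ on this event, and

$$\mathbb E[R_n]\le\varepsilon+3\gamma+3/n\le2\varepsilon.$$

From now on we study one call with $\zeta\le f^\star-\varepsilon$.

### B.2 Second step

Fix the penalties and the pool at the start of an excursion. For a state $s=(x,j)$, write $v(s)=v_j$ and define

$$\bar\mu(dx,j)\triangleq\mu(dx)w_j(x),\qquad\bar P(s,(dx',j'))\triangleq P(x,dx')w_{j'}(x'),\qquad\pi\triangleq\bar\mu/v.$$

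The *complete excursion* is the one that ignores both the limit $T$ and the stop at label 0. The real excursion is an initial segment of it.

The complete excursion starts from $\bar\mu$ and has a substochastic kernel $Q$ with

$$I-Q=\tfrac12v+\tfrac12(I-Q_{\rm M}),$$

where $Q_{\rm M}$ is the Metropolis kernel used on tails. Under $\pi$, the flow of accepted proposals is

$$\frac{\bar\mu(ds)\bar P(s,ds')}{\max(v(s),v(s'))},$$

which is symmetric. Thus $Q_{\rm M}$ is $\pi$-reversible, and

$$\pi(I-Q)=\bar\mu/2.\tag{3}$$

The penalties are bounded away from 0, so $\sum_{k\ge0}Q^k$ converges, and (3) gives $\bar\mu\sum_kQ^k=2\pi$. With $\bar\mu_j\triangleq\int w_j\,d\mu$, the conditional expectation of $T_j$ is therefore at most $2\bar\mu_j/v_j$. Each excursion thus increases $v_j$ by at most $2\bar\mu_j/T$ in expectation. At the end of the call,

$$\mathbb E[v_j]\le\frac{2^{-L}}{64J}+\frac{\bar\mu_j}{64}.\tag{4}$$

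Moreover, $v_0$ never changes, since label 0 stops the call.

Let $G_h\triangleq B_h\cap\mathcal X_{\omega_h}$, and let $\mathcal J_h$ be the set of labels that can occur on $G_h$. Since $\zeta\le f^\star-\varepsilon$, we have $\mathcal J_H=\{0\}$. Suppose that a label $j\ge1$ can occur both at $x\in G_h$ and at $x'$. By the definition of labels,

$$\zeta-f(x')\le(1+\theta)(\zeta-f(x)+\gamma)+\gamma.$$

Adding $f^\star-\zeta\ge0$ gives $\Delta(x')\le(1+\theta)\omega_h+3\gamma\le(1+\tau)\omega_h$. By Definition 1,

$$\sum_{j\in\mathcal J_h\setminus\{0\}}\bar\mu_j\le N2^{-h}\qquad(h<H).$$

Put

$$V_h\triangleq\sum_{j\in\mathcal J_h}v_j,\qquad Z\triangleq\sum_{h=0}^H2^hV_h.$$

By (4) and $L>H$, the final values satisfy $\mathbb E\sum_jv_j\le1/32$ and $\mathbb E Z\le(1+HN)/64\le HN/32$. Penalties only increase. By Markov's inequality, the event

$$\Omega\triangleq\Big\{\sum_jv_j\le1/2\ \text{ and }\ Z\le HN\ \text{ throughout the call}\Big\}$$

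has probability at least $7/8$. On $\Omega$, the call does not fail in step 3.

### B.3 Third step

Fix $A\subset\mathcal X$ and $q\in(0,1]$. Mark each state of a complete excursion independently with probability $q$. Let $u(s)$ be the probability, starting from $s$, that some point of $A$ is marked. Define

$$\phi(x)\triangleq\sum_jw_j(x)u(x,j)\in[0,1],\qquad a\triangleq\int\phi\,d\mu.$$

Thus $a$ is the probability that the complete excursion marks a point of $A$. For $G\subset\mathcal X$, let

$$\mathcal E_G(\phi)\triangleq\frac12\iint_{G\times G}(\phi(x)-\phi(x'))^2\,\mu(dx)P(x,dx').$$

**Lemma 1.** *If every label that can occur on $G$ has penalty at most $V$, then*

$$\mathcal E_G(\phi)\le aV\qquad\text{and}\qquad2q\int_{A\cap G}(1-\phi)\,d\mu\le aV.$$

*Proof.* Conditioning on the first step gives $u=q1_A+(1-q1_A)Qu$. Hence

$$(I-Q)u=q1_A(1-Qu)\ge q1_A(1-u)\ge0.$$

By (3), $a=2\int(I-Q)u\,d\pi$, which gives the second claim. Since $u\le1$ and $(I-Q)u\ge0$, we also have

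$$a\ge2\langle u,(I-Q)u\rangle_\pi\ge\langle u,(I-Q_{\rm M})u\rangle_\pi=\frac12\iint\frac{(u(s)-u(s'))^2}{\max(v(s),v(s'))}\,\bar\mu(ds)\bar P(s,ds').$$

Restrict the integral to $x,x'\in G$, bound the denominator by $V$, and apply Jensen's inequality to the two labels. ∎

The next lemma accounts for the limit of $T$ states.

**Lemma 2.** *Consider $M'$ consecutive excursions. Suppose that $a\ge a_0$ whenever a given condition on the past holds at the start of an excursion, and that $a_0M'\ge4U$. Then the following event has probability at most $e^{-a_0M'/8}$: all $M'$ excursions are performed without success, the condition holds at the start of each, and none of these real excursions marks a point of $A$.*

*Proof.* Count the indices for which the excursion is not performed, or the condition fails, or the complete excursion marks a point of $A$. This count stochastically dominates a Binomial$(M',a_0)$ variable. By Chernoff's bound, it exceeds $a_0M'/2>U$ except with probability $e^{-a_0M'/8}$.

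On the event in the statement, every counted excursion was cut off at $T$ states. There are at most $U$ of these, because a call has at most $UT$ states. ∎

### B.4 Fourth step

Take $q=1$ and $A=G_H$, so that marking means visiting and $\phi=1$ on $G_H$. A real visit to $G_H$ is a success. Suppose that $a\ge a_0$ whenever $Z\le HN$, and that $M\ge4U/a_0$. By Lemma 2 and $U\ge60$, the call then fails with probability at most $1/8+e^{-U/2}<1/2$. It remains to find $a_0$.

Write $\mathbb E_B$ for the average over $B$, and let $\mathrm{osc}_B(\phi)\triangleq\min_{y\in\mathbb R}\mathbb E_B|\phi-y|$. If $B'\subset B$ has relative volume $b\le1/2$, then for any constant $y$,

$$\mathbb E_{B'}\phi-\mathbb E_B\phi=\mathbb E_B[(1_{B'}/b-1)(\phi-y)].$$

Consequently,

$$|\mathbb E_{B'}\phi-\mathbb E_B\phi|\le(1/b-1)\,\mathrm{osc}_B(\phi).\tag{5}$$

**Case (a).** We first show that, with $\kappa\triangleq48L^2$,

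$$\mathrm{Var}_{B_h}(\phi)\le\kappa\,2^h\mathcal E_{B_h}(\phi).\tag{6}$$

Let $\delta=1/(2L)$ and $\lambda=\delta/(4L)$. Consider a constrained side of $B_h$. Let $b\ge2^{-H}$ be its length and $\Pi$ the kernel that resamples uniformly on it.

If $b>1/4$, take $k=0$. Otherwise take $k\le H-1$ with $2^{-k-2}<b\le2^{-k-1}$. From every point of the side, a shift at scale $k$ has density $2^k$ on the whole side, so it dominates $\Pi/4$. The one-coordinate shift kernel therefore dominates

$$(1-\delta)I+\lambda\Pi\ \ge\ (1-\delta)\big[(1-\lambda)I+\lambda\Pi\big].$$

On an unconstrained side, the scale $k=0$ shows that the kernel itself equals $(1-\lambda)P'+\lambda\Pi$ for some symmetric Markov kernel $P'$. No factor is lost on such a side, and this is why $p$ does not appear.

Since $(1-\delta)^H\ge1/2$, the shift move restricted to $B_h$ dominates $\widetilde P/2$. Here $\widetilde P$ is a product of symmetric Markov kernels on the sides, each of $L^2$ norm at most $1-\lambda$ on mean-zero functions. Splitting each factor space into constants and mean-zero functions shows that $\widetilde P$ has the same property. Hence

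$$2^h\mathcal E_{B_h}(\phi)\ge\tfrac13\cdot\tfrac12\,\mathbb E_{B_h}[\phi\,(I-\widetilde P)\phi]\ge\tfrac\lambda6\,\mathrm{Var}_{B_h}(\phi),$$

which is (6).

As $\eta=0$, we have $G_h=B_h$ up to a null set. By (5), (6), Lemma 1 and the Cauchy–Schwarz inequality,

$$1-a=\mathbb E_{B_H}\phi-\mathbb E_{B_0}\phi\le\sum_{h<H}\sqrt{\kappa a2^hV_h}\le\sqrt{\kappa aHZ}\le H\sqrt{\kappa aN}.$$

So we may take $a_0=1/(4\kappa H^2N)$. Then $4U/a_0\le c\Lambda^6N/\tau$, and (2) proves (a).

**Case (b).** We use Borell's reverse hypercontractive inequality in its two-function form [22]. Let $y$ be uniform on a finite Boolean cube, and obtain $y'$ by redrawing each bit independently with probability $\delta\in(0,1)$. Then, for $\psi,\psi'\ge0$,

$$\mathbb E[\psi(y)\psi'(y')]\ge(\mathbb E\psi^\delta)^{1/\delta}(\mathbb E\psi'^\delta)^{1/\delta}.$$

For functions with values in $[0,1]$, the right side is at least $(\mathbb E\psi\cdot\mathbb E\psi')^{1/\delta}$.

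Let $\phi_h$ be a median of $\phi$ on $G_h$. Since $\eta\le2/3$, the sets

$$F=\{x\in G_h:\phi(x)\le\phi_h\},\qquad F'=\{x\in G_{h+1}:\phi(x)\ge\phi_{h+1}\}$$

have relative volumes at least $1/6$ and $1/12$ in $B_h$.

The box $B_h$ fixes $h$ digits, all among the first $L$ of their coordinates. With $\delta=L^{-1/2}$, the digit move preserves them with probability $(1-\delta/2)^h\ge e^{-\sqrt L}$. Apply the inequality to the other $pL-h$ leading digits, with $\psi$ and $\psi'$ the conditional probabilities of $F$ and $F'$ in $B_h$ given these digits. Using $L\le2H$, we get

$$\int_FP(x,F')\,\mu(dx)\ge\tfrac13\,2^{-h}e^{-\sqrt L}\,72^{-\sqrt L}\ge\tfrac13\,2^{-h}e^{-8\sqrt H}.\tag{7}$$

If $\phi_{h+1}>\phi_h$, then $F$ and $F'$ are disjoint. Lemma 1 with $G=G_h\cup G_{h+1}$ then gives

$$(\phi_{h+1}-\phi_h)^2\le3e^{8\sqrt H}\,a\,2^h\max(V_h,V_{h+1})\le3e^{8\sqrt H}aHN.$$

We have $\phi_H=1$, and $\phi_0\le6a$ by Markov's inequality. Summing over $h$,

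$$1-6a\le H\big(3e^{8\sqrt H}aHN\big)^{1/2}.$$

So we may take $a_0=e^{-8\sqrt H}/(12H^3N)$, and (2) proves (b). ∎

**Remark 1.** If the dyadic partitioning is known, replace the digit move by the following reversible move: draw $h$ uniformly from $\{0,\dots,L-1\}$ and resample uniformly in the cell of depth $h$ that contains $x$. The left side of (7) is then at least $\frac13 2^{-h}/(72L)$. The bounds of case (a) follow for every $\eta\le2/3$.

## C Convex cells: proof of Theorem 2(c)

Convex cells can be very thin in unknown directions, and the pool serves to learn these directions. A *frame* of a convex body $B$ is a family of affinely independent points $y_0,\dots,y_p\in B$ such that $B\subset[-8p^2,8p^2]^p$ in the affine coordinates where $y_0=0$ and $y_i=e_i$. The initial pool is a frame of $B_0$.

**Lemma 3.** *Every convex body $B$ has a family of at most $2(9p^2)^p$ subsets, called caps, each of volume $\mu(B)/4$, such that any finite $\mathcal Y\subset B$ that meets all of them contains a frame.*

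*Proof.* By John's theorem, after an affine map, $B$ lies between the centered balls of radii 1 and $p$. Fix a unit vector $\mathbf u$. The cones joining a section orthogonal to $\mathbf u$ to the two extreme points in that direction have total volume at least $2/p$ times the area of the section. So $\langle\mathbf u,x\rangle$, for $x$ uniform in $B$, has density at most $p/2$. Its lower and upper quartiles are therefore at least $1/p$ apart.

Take the two corresponding caps for each $\mathbf u$ in a $1/(4p^2)$-net of the sphere of size at most $(9p^2)^p$. If $\mathcal Y$ meets them all, its width in every direction is at least $1/p-2p/(4p^2)=1/(2p)$. Hence $B-B\subset4p^2\,\mathrm{conv}(\mathcal Y-\mathcal Y)$.

Choose a simplex of largest volume with vertices in $\mathcal Y$. In its coordinates, maximality gives $\mathcal Y\subset[-1,1]^p$, so its vertices form a frame. ∎

**Lemma 4.** *Suppose that the pool has at most $S$ points and contains a frame of the convex body $B\subset\mathcal X$. For all measurable $\phi:\mathcal X\to[0,1]$ and all $\xi\in(0,1)$,*

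$$\mathrm{osc}_B(\phi)\le\xi+\big(c\,Sp^{11}\xi^{-3}\,\mathcal E_B(\phi)/\mu(B)\big)^{1/2}.$$

*Proof.* Work in the coordinates of the frame, and normalize volume so that $B$ has mass 1. For $\lambda\in[0,1/p]$, let

$$\Phi_i(\lambda)=\int_B\Big(\phi(x)-\phi\big(y_i+\tfrac{x-y_i}{1+\lambda}\big)\Big)^2dx,\qquad\Psi_i(\lambda)=\int_{B\cap(B-\lambda e_i)}\big(\phi(x+\lambda e_i)-\phi(x)\big)^2dx.$$

Contractions toward $y_i$ stay in $B$, and $(1+\lambda)^{-p}\ge1/e$. The stretch move thus gives

$$\frac{\mathcal E_B(\phi)}{\mu(B)}\ge\frac p{12eS}\sum_{i=0}^p\int_0^{1/p}\Phi_i(\lambda)\,d\lambda.$$

Contracting $x$ toward $e_i$ and contracting $x+\lambda e_i$ toward 0 both give the point $(x+\lambda e_i)/(1+\lambda)$. Hence $\Psi_i\le2\Phi_i+2\Phi_0$, and

$$\Sigma\triangleq\sum_{i=1}^p\int_0^{1/p}\Psi_i(\lambda)\,d\lambda\le24eS\,\mathcal E_B(\phi)/\mu(B).$$

The body $B$ contains the cube $[0,1/p]^p$. Shrink $B$ by the factor $1-\xi/p$ about the center of this cube, and call the result $B'$. Its mass is at least $1-\xi$. By convexity, $B'+[-b,b]^p\subset B$ for $b=\xi/(2p^2)$.

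Let $W$ have independent coordinates with density $(b-|w|)_+/b^2$. Define the Lipschitz function $g(x)=\mathbb E\phi(x+W)$ on $B'$. Adding the coordinates of $W$ one at a time,

$$\int_{B'}(\phi-g)^2\le p\sum_i\mathbb E\Psi_i(|W_i|)\le2p\Sigma/b.$$

Let $W^{(i)}$ be $W$ with its $i$-th coordinate set to zero. Then

$$\partial_ig(x)=b^{-2}\,\mathbb E\int_0^b\big[\phi(x+W^{(i)}+we_i)-\phi(x+W^{(i)}-we_i)\big]dw,$$

so the Cauchy–Schwarz inequality gives $\int_{B'}|\nabla g|^2\le\Sigma/(2b^3)$.

Let $\bar g\in[0,1]$ be the mean of $g$ on $B'$. The Poincaré inequality for convex domains [23] gives

$$\int_{B'}(g-\bar g)^2\le\mathrm{diam}(B')^2\int_{B'}|\nabla g|^2,$$

and here $\mathrm{diam}(B')^2\le256p^5$. Therefore $\int_{B'}(\phi-\bar g)^2\le c\,p^{11}\xi^{-3}\Sigma$. Finally, $B\setminus B'$ contributes at most $\xi$ to $\int_B|\phi-\bar g|$. ∎

We now take $q=M^{-1/2}$, so that the marked points are those added to the pool. Their expected number is at most $qUT$. With probability at least $15/16$, the size of the pool therefore never exceeds

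$$S\triangleq p+1+16qUT\le c\,pU\sqrt M.$$

Let $1\le h\le H$. Suppose that at the start of an excursion $Z\le HN$, the pool has at most $S$ points, and it contains frames of $B_0,\dots,B_{h-1}$. Let $A$ be a cap of $B_h$ intersected with $G_h$. It has relative volume $1/8$ in $B_{h-1}$.

Apply (5), Lemma 4 with $\xi=1/(28H)$, and both parts of Lemma 1. With $\kappa=cSp^{11}H^3$, we obtain

$$\mathbb E_A\phi\le a+7\sum_{k<h}\mathrm{osc}_{B_k}(\phi)\le a+\tfrac14+7H\sqrt{\kappa aN},\qquad1-\mathbb E_A\phi\le2aHN/q.$$

Adding these inequalities shows that one of $a$, $7H\sqrt{\kappa aN}$ and $2aHN/q$ is at least $1/4$. Thus

$$a\ge a_0\triangleq\big(c\,p^{12}H^5UN\sqrt M\big)^{-1}.$$

Divide the excursions into $H$ blocks of length $M'=\lfloor M/H\rfloor$. Apply Lemma 2 in block $h$ to every cap of $B_h$. If $\sqrt M\ge c\,p^{14}H^7U^2N$ with $c$ large enough, then $a_0M'\ge4U$ and

$$2H(9p^2)^pe^{-a_0M'/8}\le1/16.$$

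So with probability at least $3/4$, the event $\Omega$ holds, the pool stays within size $S$, and none of the events of Lemma 2 occurs. Suppose that the call nevertheless fails. By induction and Lemma 3, each block $h$ marks a point in every cap of $B_h$ and leaves a frame of $B_h$ in the pool. In particular, block $H$ visits $G_H$, which is a success. This is a contradiction.

Applying (2) with $M_0=c\,p^{28}H^{14}U^4N^2$ proves (c). ∎

## D From partitionings to branches: proof of Theorem 1

Let $\varepsilon\in[1/n,1]$. Let $h_\varepsilon$ be the least $h\ge1$ with $\nu\rho^h\le\varepsilon$, and put $H=\lceil h_\varepsilon\log_2K\rceil$. Then $H+\log_2n\le\Lambda_n$.

For $i\le H$, let $h(i)=\lfloor i/\log_2K\rfloor$. We choose nested sets $B_i$ of volume $2^{-i}$ with $\mathcal P^\star_{h(i)+1}\subset B_i\subset\mathcal P^\star_{h(i)}$, as follows.

- In the dyadic case, take $B_i=\mathcal P_i^\star$.
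- In the convex case, use the sets $(1-s)\mathcal P_h^\star+s\mathcal P_{h+1}^\star$ for $s\in[0,1]$. They are nested and their volume is continuous in $s$.
- For a k-d tree, shrink the sides of $\mathcal P_h^\star$ to those of $\mathcal P_{h+1}^\star$ one at a time. All constrained sides except possibly one have length at most $1/2$, so $B_i$ has at most $i$ constrained sides.

Set $\omega_i=\max(\varepsilon,\nu\rho^{h(i)})$, $\tau=1$ and $N=\bar C\varepsilon^{-d}$. Then $\omega_H=\varepsilon$, and the first condition of Definition 1 holds in each of the three cases.

The second condition is trivial if $h(i)=0$, since then $N2^{-i}\ge1$. If $i<H$ and $h=h(i)\ge1$, then $h<h_\varepsilon$. So $\omega_i=\nu\rho^h>\varepsilon$, and

$$\mu(\mathcal X_{2\omega_i})\le C(\nu/\varepsilon)^dK^{-h}\le N2^{-i}.$$

Now take $\varepsilon$ equal to half the claimed bound, which is at least $1/n$. If $\varepsilon>1$, there is nothing to prove. Otherwise Theorem 2 applies. ∎

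## E Proof of Theorem 3

The upper bound is Theorem 1(b). For the lower bound, we build a fixed decoy that fills most of each optimal cell until almost the end of the branch. The true optimum lies beyond a band of poor values. This band takes up at most a fraction $\eta$ of each optimal cell, but crossing it multiplies the number of places to search by $e^{\Theta(\sqrt{\ln n})}$. The notation below is local to this appendix.

### E.1 Construction

We have $\rho=2^{-1/D}$. Put $\beta=D-d>2$ and $a=\eta^{-1/2}$. Fix an integer $m$ large enough that

$$2m\le2^{(m-1)d/D}\qquad\text{and}\qquad m^{(1-2/\beta)\eta/2}\ge e\,2^{6a}.\tag{8}$$

For an integer $k$, let

$$z_1=\lceil k/2+a\sqrt k\rceil,\quad z_2=z_1+\lceil\eta\sqrt k/2\rceil,\quad t=\lceil6a\sqrt k\rceil,\quad h_1=k(m-1).$$

We take $k$ large enough that $t\le3k/4$ and $z_2\le k/2+2a\sqrt k\le k$.

For an integer $l\ge0$, put $H=h_1+l+t$ and $\varepsilon=\rho^H$, and consider $2^{-h_1}m^{z_1}\varepsilon^{-\beta}$. At $l=0$, this is at most $(2m)^k2^{-dh_1/D}\le1$. Increasing $l$ by one multiplies it by $2^{\beta/D}\in(1,2)$. So we can choose $l$ with

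$$\varepsilon^\beta/2\le2^{-h_1}m^{z_1}\le\varepsilon^\beta.\tag{9}$$

In particular, $h_1\le H\le Dh_1/\beta$.

We use $k$ *groups* of $m$ coordinates, $l$ *password* coordinates, and one more coordinate $u$. All other coordinates are ignored. Except for $u$, only the first binary digit of a coordinate matters, and we call it a bit.

A group is *valid* if at most one of its bits equals 1. Let $i(x)$ be the number of consecutive valid groups counted from the first, and let $z(x)$ be the total number of ones in the groups. Define

$$g_0(x)=\begin{cases}\rho^{(m-1)(i(x)+1)}&\text{if }i(x)<k,\\ \min\{\rho^{h_1},\ \varepsilon\,m^{(z(x)-z_1)_+/\beta}\}&\text{if }i(x)=k.\end{cases}$$

Note that $\varepsilon\le g_0\le1$.

The unknown parameter $\sigma$ consists of one *hidden position* in each group and a password in $\{0,1\}^l$. Let $W_\sigma$ be the set of $x$ whose group bits vanish outside the hidden positions, whose password is correct, and for which $z(x)\ge z_2$. Define

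$$g_\sigma=\varepsilon u^{1/D}\ \text{ on }W_\sigma,\qquad g_\sigma=g_0\ \text{ elsewhere},\qquad f_\sigma=3/4-g_\sigma/2.$$

Then $\Delta=g_\sigma/2$, so $\mathcal X_{\nu s}=\{g_\sigma\le s\}$.

### E.2 Smoothness

Consider a dyadic partitioning with the following branch. It sets the non-hidden bits to 0, group by group. It then fixes the password, and then sets $t$ hidden bits to 1. From depth $H$ on, it repeatedly keeps the lower half of the range of $u$. We check that $g_\sigma\le\rho^h$ on a fraction at least $1-\eta$ of its cell of depth $h$.

- **If $h<h_1$,** the first $\lfloor h/(m-1)\rfloor$ groups are valid, so $g_\sigma\le g_0\le\rho^h$ on the whole cell.
- **If $h_1\le h\le h_1+l$,** all groups are valid and $z$ is Binomial$(k,1/2)$. We have $g_\sigma\le\varepsilon$ unless $z>z_1$. By Chebyshev's inequality, this has probability at most $1/(4a^2)\le\eta$.
- **If $h=h_1+l+s$ with $0\le s\le t$,** then $z-s$ is Binomial$(k-s,1/2)$, and each of its atoms has mass at most $(k-s)^{-1/2}\le2/\sqrt k$. We have $g_\sigma\le\varepsilon$ unless $z_1<z<z_2$. There are at most $\eta\sqrt k/2$ such values.
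- **If $h\ge H$,** then $u\le2^{H-h}$, so $g_\sigma\le\rho^h$ unless $z<z_2$. The mean of $z$ is $(k+t)/2\ge z_2+a\sqrt k$. Chebyshev's inequality again bounds the probability by $\eta$.

### E.3 Volumes

We claim that $\mu(g_\sigma\le s)\le2^ms^\beta$ for all $s>0$. Since $\rho^{\beta h}=\rho^{-dh}2^{-h}$, this gives $f_\sigma\in\mathcal F_p$ with $C=2^{m+\beta}$.

First let $s\ge\rho^{h_1}$. By (8), a group is valid with probability $(m+1)2^{-m}\le\rho^{\beta(m-1)}$. Let $i\ge0$ be the least integer with $\rho^{(m-1)(i+1)}\le s$. Then $g_\sigma(x)\le s$ forces $i(x)\ge i$. This has probability at most $\rho^{\beta(m-1)i}\le2^ms^\beta$.

Now let $s<\rho^{h_1}$. For every $y\ge0$,

$$\mu\big(i(x)=k,\ z(x)\le y\big)=2^{-mk}\sum_{j\le y}\binom kjm^j\le2^{-h_1}m^y.$$

If $g_0(x)\le s$, then $i(x)=k$ and $m^{z(x)-z_1}\le(s/\varepsilon)^\beta$. So (9) gives $\mu(g_0\le s)\le s^\beta$. Also,

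$$\mu\big(W_\sigma\cap\{g_\sigma\le s\}\big)\le2^{-h_1}\min\{1,(s/\varepsilon)^D\}\le2^{-h_1}(s/\varepsilon)^\beta\le s^\beta.$$

Adding the two bounds proves the claim.

### E.4 Information

Draw $\sigma$ uniformly, and let $f_0=3/4-g_0/2$. A fixed $x$ lies in $W_\sigma$ with probability $m^{-z(x)}2^{-l}$ if $i(x)=k$ and $z(x)\ge z_2$, and with probability 0 otherwise.

All means lie in $[1/4,3/4]$. The Kullback–Leibler divergence between the rewards at $x$ under $f_0$ and under $f_\sigma$ is therefore at most $2g_0(x)^21_{W_\sigma}(x)$. Since $\beta>2$, its average over $\sigma$ is at most

$$2\varepsilon^2\,m^{-z_1}2^{-l}\,m^{-(1-2/\beta)(z_2-z_1)}.$$

By (9) and $2^{-H}=\varepsilon^D$, we have $m^{-z_1}2^{-l}\le2^{t+1}\varepsilon^d$. By (8), the average divergence is then at most $8\varepsilon^{2+d}e^{-\sqrt k}$, for every $x$.

Suppose that

$$64\,n\,\varepsilon^{2+d}e^{-\sqrt k}\le1.\tag{10}$$

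For any algorithm, the chain rule bounds the average divergence between the laws of the whole run under $f_0$ and under $f_\sigma$ by $1/8$. Under $f_0$, the output is independent of $\sigma$, so it lies in $W_\sigma$ with probability at most $m^{-z_2}\le1/4$. By the inequalities of Pinsker and Jensen, the average probability of $x(n)\in W_\sigma$ under $f_\sigma$ is at most $1/2$. Outside $W_\sigma$ we have $\Delta\ge\varepsilon/2$. Hence $\mathbb E[R_n]\ge\varepsilon/4$ for some $\sigma$.

It remains to choose $k$. Write $\varepsilon_k$ for the corresponding value of $\varepsilon$. By (9),

$$\ln(1/\varepsilon_k)=\Theta(k)\qquad\text{and}\qquad\varepsilon_k^\beta\ge2^{-m}\varepsilon_{k-1}^\beta.$$

For large $n$, take the least admissible $k$ that satisfies (10). Then $k=\Theta(\ln n)$. Since (10) fails for $k-1$,

$$\varepsilon_k\ge2^{-m/\beta}\left(\frac{e^{\sqrt{k-1}}}{64n}\right)^{1/(2+d)}.$$

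This gives the lower bound. The construction uses $mk+l+1=O(\ln n)$ coordinates, as required. ∎
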